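# EXACT TIKHONOV RATES FOR PIECEWISE ALGEBRAIC BANG-BANG SOLUTIONS OF SEVERELY ILL-POSED PROBLEMS IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Tikhonov regularization with pointwise bounds when the solution is bang-bang but the adjoint state may vanish, as it does for attainable data. The operator is assumed to determine moments in a Hölder stable way and, for the lower bounds, to be analytically smoothing. Convolutions with the heat, Poisson and sinc kernels have both properties. Suppose that the switching curves of a planar solution consist of finitely many regular algebraic arcs with at least one junction, and let $k$ be the least order of contact at a junction ($k=1$ for a corner). For attainable data we prove that the $L^1$ regularization error equals
$$\exp\Big(-\big(\sqrt k+1/\sqrt k+o(1)\big)\sqrt{\log(1/\alpha)}\Big).$$
The worst-case error at noise level $\delta$ is given by the same expression with $\alpha=\delta^2$. Discrepancy principles attain it, and no parameter choice improves it. In any dimension, we obtain local estimates on piecewise analytic active sets that decay faster than every power of $1/\log(1/\delta)$.

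**Key words.** severely ill-posed problems, box constraints, bang-bang solutions, regularization error estimates, discrepancy principle, theta functions

**AMS subject classifications.** 49N45, 65J20, 41A10

## 1. Introduction

This article is concerned with the problem
$$\text{Minimize}\quad \tfrac12\|\mathcal Su-z\|_Y^2\quad\text{such that}\quad u_a\le u\le u_b\ \text{ a.e. on }\Omega, \tag{P}$$
where $\mathcal S:L^2(\Omega)\to Y$ is linear and strongly smoothing. Given data with $\|z-z_\delta\|_Y\le\delta$, one computes the solution $u_{\alpha,\delta}$ of
$$\text{Minimize}\quad \tfrac12\|\mathcal Su-z_\delta\|_Y^2+\tfrac\alpha2\|u\|_{L^2}^2\quad\text{such that}\quad u_a\le u\le u_b\ \text{ a.e. on }\Omega. \tag{P$_{\alpha,\delta}$}$$
We ask how much accuracy is gained from the constraints.

D. Wachsmuth and G. Wachsmuth [17] showed that active constraints can take the place of a source condition. Their assumption on the solution $u_0$ combines a measure condition for the adjoint state $p_0=\mathcal S^\star(z-\mathcal Su_0)$ with a source condition on a set containing $\{p_0=0\}$. The resulting rates were improved by von Daniels [3]. In an inverse problem, however, the exact data are attainable, so $p_0=0$. The assumption then reduces to $u_0=P_{U_{ad}}(\mathcal S^\star w)$, which forbids jumps whenever $\mathcal S^\star w$ and the bounds are continuous. This leaves out the reconstruction of a two-valued function, where the constraints should help most. For severely ill-posed problems, estimates based on the Sobolev regularity of such a function give only powers of $1/\log(1/\delta)$, see [5].

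Better results are known if some function in the range of $\mathcal S^\star$ is positive where $u_0=u_b$ and negative where $u_0=u_a$. Conditions of this kind underlie the superresolution estimates of Lewis [10] and Putinar [14] for moment problems and the exact recovery results of Mao [11]. A related source condition gives the Bregman distance estimates of Clason and Do [2]. If the range of $\mathcal S^\star$ consists of analytic functions, the sign condition already fails for a triangle: an analytic function that changes sign across a segment also does so across its continuation. The moment estimates in [9] admit corners, but compare only convex bodies with each other.

Here we determine the rate in this situation. Let $\mathcal S$ satisfy the conditions (M) and (H) of Section 2.2, as the heat semigroup, harmonic continuation and ideal low-pass filters do. Let $\Omega\subset\mathbb R^2$, $z=\mathcal Su_0$, and let $u_0$ switch between the bounds along finitely many regular algebraic arcs (Assumption 4.6). If $k$ is the least order of contact at a junction of two arcs and
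$$\kappa_k:=\sqrt k+1/\sqrt k,$$
then Theorem 5.3 states that
$$\begin{aligned}\|u_{\alpha,0}-u_0\|_{L^1}&=\exp\Big(-(\kappa_k+o(1))\sqrt{\log(1/\alpha)}\Big),\\ \sup_{z_\delta}\,\inf_{\alpha\ge0}\|u_{\alpha,\delta}-u_0\|_{L^1}&=\exp\Big(-(\kappa_k+o(1))\sqrt{2\log(1/\delta)}\Big).\end{aligned}\tag{1.1}$$
These rates are faster than any logarithmic rate and slower than any Hölder rate. The constant depends neither on the operator nor on the angles or the number of the corners. Every polygon, for instance, has the worst-case error $\exp(-\sqrt{(8+o(1))\log(1/\delta)})$. The method itself uses no information on the shape.

Weaker conclusions hold in much greater generality. In any dimension, and whether or not $z$ is attainable, we obtain faster than logarithmic rates inside every region where $u_0$ is bang-bang with piecewise analytic interfaces. Nothing is required of $u_0$ elsewhere (Theorem 3.4).

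Several tools come from other fields. Lemma 3.2 adapts a construction of Beigel, Reingold and Spielman [1], which rests on Newman's rational approximation [12]; see [8] for margin bounds and [16] for lower bounds on the degree. The theta function identity in Lemma 4.2 is known from the theory of coherent states and Gabor frames [7, 13]. Lemma 4.3 uses it to build measures with vanishing moments, in the spirit of Stieltjes' lognormal example. The constant in (1.1) arises from an obstacle problem for the Monge–Ampère equation, a class studied in [15].

Section 2 reduces the error analysis to a modulus of continuity. Section 3 contains the general error estimates. Matching upper and lower bounds at junctions are proved in Section 4, and Section 5 treats the choice of $\alpha$.

## 2. Setting and preliminary results

Let $\Omega\subset\mathbb R^n$ be bounded, open and nonempty, $Y$ a real Hilbert space, and $\mathcal S\in\mathcal L(L^2(\Omega),Y)$. We assume $u_a,u_b\in L^\infty(\Omega)$ and $u_a\le0<\underline b\le u_b$ with a constant $\underline b$. The feasible set is $U_{ad}$, and $P_{U_{ad}}$ is the projection onto it. We denote solutions of (P) and (P$_{\alpha,\delta}$), $\alpha\ge0$, by $u_0$ and $u_{\alpha,\delta}$.

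We say that $u_0$ is *bang-bang* on a set if $u_0\in\{u_a,u_b\}$ a.e. there. On such a set we put $\sigma=1$ where $u_0=u_b$ and $\sigma=-1$ where $u_0=u_a$. Thus
$$\sigma\,(u_0-u)=|u_0-u|\qquad\text{for all }u\in U_{ad}.\tag{2.1}$$

The letter $c$ stands for positive constants. They may depend on the problem and on fixed auxiliary parameters, but not on $\alpha,\delta$ or the large parameters $N,m,T$ below.

### 2.1. The modulus of continuity

For measurable $A\subset\Omega$ define
$$\omega_A(\delta):=\sup\{\|u-u_0\|_{L^1(A)}:\ u\in U_{ad},\ \|\mathcal S(u-u_0)\|_Y\le\delta\},\qquad\omega:=\omega_\Omega .$$
The first estimate is standard, cf. [17, Proposition 2.9].

**Lemma 2.1.** *For $\alpha,\delta\ge0$, the function $v=u_0-u_{\alpha,\delta}$ satisfies*
$$\|\mathcal Sv\|_Y^2+\alpha\|v\|_{L^2}^2\le\alpha(u_0,v)+\delta\|\mathcal Sv\|_Y.\tag{2.2}$$
*In particular, $\|\mathcal Sv\|_Y\le\delta+\frac12\sqrt\alpha\,\|u_0\|_{L^2}$.*

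*Proof.* Test the variational inequality of each problem with the solution of the other, and add. For the last claim use $(u_0,v)-\|v\|_{L^2}^2\le\frac14\|u_0\|_{L^2}^2$. □

The modulus has a dual description in the manner of approximate source conditions, cf. [4].

**Lemma 2.2.** *If $u_0$ is bang-bang on $A$, then*
$$\omega_A(\delta)\ge\inf_{w\in Y}\Big\{\int_A(u_b-u_a)\,(1-\sigma\,\mathcal S^\star w)_+\,dx+\delta\|w\|_Y\Big\}.$$

*Proof.* Consider $u=u_0-\sigma v$ with $0\le v\le\chi_A(u_b-u_a)$. These $v$ form a convex, weakly compact set, and
$$\omega_A(\delta)\ge\sup_v\,\inf_w\Big\{\int_Av\,(1-\sigma\mathcal S^\star w)\,dx+\delta\|w\|_Y\Big\}.$$
By the minimax theorem, the supremum and the infimum can be exchanged. □

### 2.2. Conditions on the operator

We use the following properties.

**(M)** For every $\theta\in(0,1)$ there is $c$ such that
$$\Big|\int_\Omega vP\,dx\Big|\le N^{cN}\,\|P\|_{L^\infty(\Omega)}\,\|\mathcal Sv\|_Y^\theta$$
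for all $N\ge2$, all polynomials $P$ of degree at most $N$, and all $v$ with $\|v\|_{L^2}\le1$.

**(M+)** The same holds with $e^{cN}$ in place of $N^{cN}$.

**(H)** All functions $\mathcal S^\star w$ extend holomorphically to a fixed complex neighborhood of $\Omega$, where they are bounded by $c\|w\|_Y$.

Condition (M) implies that $\mathcal S$ is injective, so $u_0$ and $u_{\alpha,\delta}$ are then unique.

For polynomials of degree at most $K$ and $Q_\rho=[-\rho,\rho]^n$, we recall the inequalities of V. Markov and Nikolskii:
$$|\partial^\nu P(0)|\le(K/\rho)^{|\nu|}\|P\|_{L^\infty(Q_\rho)},\qquad\|P\|_{L^\infty(Q_\rho)}\le(K+1)^n(2\rho)^{-n/2}\|P\|_{L^2(Q_\rho)}.\tag{2.3}$$
By the first one, the maximum norms on two fixed bounded open sets and the sum of the moduli of the coefficients agree up to factors $c^K$. Hence it suffices to check (M) and (M+) for monomials.

**Proposition 2.3.** *Let $Y=L^2(\mathbb R^n)$, and let $\mathcal S$ be the convolution with a real kernel whose Fourier transform $\mathfrak m$ is bounded.*

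1. *If $|\mathfrak m|\ge1/c$ near the origin, then (M) holds.*
2. *If $|\mathfrak m(\xi)|\ge e^{-c|\xi|}/c$, then (M+) holds.*
3. *If $|\mathfrak m(\xi)|\le c\,e^{-|\xi|/c}$, then (H) holds.*

*Moreover, the Radon transform restricted to a nonempty open set of directions satisfies (M+).*

*Proof.* We use polynomial approximation of the Fourier transform, cf. [6]. It suffices to treat $\|\mathcal Sv\|_Y\le\epsilon$ with $\epsilon\in(0,1]$. Put $K=N+\lceil\log(1/\epsilon)\rceil$. Since $\Omega$ is bounded, there is $c_0>0$ such that $\hat v$ differs from its Taylor polynomial of degree $K$ by at most $ce^{-K}\le c\epsilon$ on $Q_\rho$ whenever $\rho\le c_0K$. For $|\nu|\le N$, (2.3) gives
$$\Big|\int_\Omega x^\nu v\,dx\Big|\le c\,(K/\rho)^{|\nu|}(K+1)^n\big(\rho^{-n/2}\|\hat v\|_{L^2(Q_\rho)}+\epsilon\big).$$
In case 1, fix a small $\rho$. The right-hand side is at most $(cK)^{N+n}\epsilon$, and $K^{N+n}\le N^{cN}e^{(1-\theta)K}$. In case 2, take $\rho=\eta K$. The right-hand side is at most $c\,\eta^{-N}K^ne^{c_1\eta K}\epsilon$ with $c_1$ independent of $\eta$. For small $\eta$ this is at most $e^{cN}\epsilon^\theta$. Claim 3 follows from Fourier inversion.

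For the Radon transform, the homogeneous polynomial $\vartheta\mapsto\int(x\cdot\vartheta)^Nv\,dx$ has $L^2$-norm at most $c^{N+1}\|\mathcal Sv\|_Y$ on the given directions. The same holds on a small cube in the cone they generate. By (2.3), its coefficients obey a bound of this form. They are the moments of order $N$, multiplied by multinomial coefficients. □

Thus the heat kernel and the sinc kernel satisfy (M) and (H), and the Poisson kernel satisfies (M+) and (H). All our upper bounds come from the next lemma.

**Lemma 2.4.** *Let (M) hold, and let $u_0$ be bang-bang on $A'\supset A$. Suppose that a polynomial $P$ of degree at most $N$, $N\ge2$, satisfies*
$$\sigma P\ge-\epsilon\ \text{ on }A',\qquad|P|\le\epsilon\ \text{ on }\Omega\setminus A',\qquad\operatorname{meas}\{x\in A:\sigma P<1\}\le\epsilon .$$
*Then $\omega_A(\delta)\le c\,\epsilon+N^{cN}\|P\|_{L^\infty(\Omega)}\delta^\theta$ for each $\theta\in(0,1)$. Under (M+), $N^{cN}$ can be replaced by $e^{cN}$.*

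*Proof.* By (2.1) and the boundedness of $U_{ad}$ in $L^\infty(\Omega)$, every $u\in U_{ad}$ satisfies $\|u-u_0\|_{L^1(A)}\le c\epsilon+\int_\Omega(u_0-u)P\,dx$. □

## 3. Error estimates

### 3.1. Regularity assumption

We keep the splitting of $\Omega$ from [17], but describe the active set without the adjoint state.

**Assumption 3.1.** *Let $A\subset\Omega$ be measurable and $I=\Omega\setminus A$.*

1. **(source condition)** *There is $w\in Y$ with $\mathcal S^\star w\in L^\infty(\Omega)$ and $\chi_Iu_0=\chi_IP_{U_{ad}}(\mathcal S^\star w)$.*
2. **(piecewise analytic active set)** *Every point of $\bar A$ is the center of a ball $V$ such that $u_0$ is bang-bang on $V\cap\Omega$ and*
$$\sigma=F(\operatorname{sign}g_1,\dots,\operatorname{sign}g_\ell)\quad\text{a.e. on }V\cap\Omega.\tag{3.1}$$
*Here $F:\{\pm1\}^\ell\to\{\pm1\}$ is arbitrary, and the $g_i\not\equiv0$ are real analytic on $V$.*

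Corners, cusps and singular interfaces are allowed. We will use the standard consequence of the Weierstrass preparation theorem that, for analytic $g\not\equiv0$ on $V$ and compact $V'\subset V$,
$$\operatorname{meas}\{x\in V':|g(x)|\le\epsilon\}\le c\,\epsilon^{1/c}.\tag{3.2}$$

### 3.2. Polynomials with prescribed signs

**Lemma 3.2.** *Let $F:\{\pm1\}^\ell\to\{\pm1\}$ and $m\in\mathbb N$. There is a polynomial $Q$ of degree at most $cm$ such that, for $t\in[-1,1]^\ell$, we have $|Q(t)|\le e^{cm^2}$ and*
$$\begin{aligned}F(\operatorname{sign}t)\,Q(t)&\ge1&&\text{if }|t_1\cdots t_\ell|\ge e^{-m},\\F(\operatorname{sign}t)\,Q(t)&\ge0&&\text{if }|t_1\cdots t_\ell|\ge e^{-2m},\\|Q(t)|&\le e^{-m}&&\text{if }|t_1\cdots t_\ell|\le e^{-2m}.\end{aligned}$$

*Proof.* Let $p(s)=\prod_{j=0}^{2m}(s+e^{-j})^{2\ell}$. For $s\in[e^{-2m},1]$, all quotients $|s-e^{-j}|/(s+e^{-j})$ are at most $1$, and one of them is at most $1/2$. Hence $0\le p(-s)\le4^{-\ell}p(s)$. Define
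$$R(t)=\sum_{\varepsilon\in\{\pm1\}^\ell}F(\varepsilon)\prod_{i=1}^\ell p(\varepsilon_it_i).$$
If all $|t_i|\ge e^{-2m}$, then
$$F(\operatorname{sign}t)R(t)\ge(1-2^{-\ell})\prod_ip(|t_i|)\ge\tfrac12p(0)^\ell.$$
Moreover, $2p(0)^{-\ell}|R|\le e^{c_1m^2}$ on the cube. With an integer $K\ge c_1+1$, the polynomial $Q=2p(0)^{-\ell}R\cdot(e^mt_1\cdots t_\ell)^{2Km}$ has all the stated properties. □

**Lemma 3.3.** *Fix a ball $B_r(x_0)$. For $J\ge1$ there is a polynomial $\psi$ of degree at most $cJ$ with $0\le\psi\le1$ on $\Omega$, $\psi\ge1/2$ on $B_r(x_0)$, and $\psi\le e^{-J}$ on $\Omega\setminus B_{2r}(x_0)$.*

*Proof.* Choose $R>2r$ with $\Omega\subset B_R(x_0)$. Let $\psi(x)$ be the probability of at most $2Nr^2/R^2$ successes in $N$ independent trials with success probability $|x-x_0|^2/R^2$. Hoeffding's inequality bounds $1-\psi$ on $B_r$ and $\psi$ on $B_R\setminus B_{2r}$ by $\exp(-2Nr^4/R^4)$. Take $N=\lceil JR^4/r^4\rceil$. □

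### 3.3. Convergence rates

**Theorem 3.4.** *Let (M) and Assumption 3.1.2 hold, and put $L=\log(1/\delta)$. For small $\delta$ we have $\omega_A(\delta)\le c\,e^{-\varphi(L)/c}$, where one can take*

(a) *$\varphi(L)=\sqrt{L/\log L}$ in general;*

(b) *$\varphi(L)=\sqrt L$ if (M+) holds, or if (3.1) holds on all of $\Omega$ with polynomials $g_i$;*

(c) *$\varphi(L)=L$ if (M+) holds and all representations (3.1) have the form $\sigma=\operatorname{sign}g_1$.*

*With $\epsilon=\delta+\frac12\sqrt\alpha\|u_0\|_{L^2}$ we have $\|u_{\alpha,\delta}-u_0\|_{L^1(A)}\le\omega_A(\epsilon)$. If in addition Assumption 3.1.1 holds and $\alpha>0$, then*
$$\|u_{\alpha,\delta}-u_0\|_{L^2}^2\le c\,\big(\epsilon+\omega_A(\epsilon)\big)+\frac{\delta^2}{4\alpha}.$$

*Proof.* By compactness of $\bar A$, it suffices to estimate the modulus of $\Omega\cap B_r$, where $B_r$ is a small ball concentric with a ball $V$ from Assumption 3.1.2. We may assume that $|g_i|\le1/2$ on $B_{2r}$ and that Taylor polynomials $\tilde g_i$ of degree at most $cm$ satisfy $|g_i-\tilde g_i|<e^{-2m}$ there.

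Let $P_0=Q(\tilde g_1,\dots,\tilde g_\ell)$ with $Q$ from Lemma 3.2. This polynomial has degree at most $cm^2$. It is bounded by $e^{cm^2}$ on $B_{2r}$ and hence, with a larger $c$, on $\Omega$. Wherever $|\prod\tilde g_i|\ge e^{-2m}$, each $\tilde g_i$ has the sign of $g_i$. Therefore $\sigma P_0\ge-e^{-m}$ on $\Omega\cap B_{2r}$, and $\sigma P_0\ge1$ at the points of this set where $|\prod g_i|\ge(\ell+1)e^{-m}$.

Put $P=2\psi P_0$, where $\psi$ is given by Lemma 3.3 with $J$ a large multiple of $m^2$. Lemma 2.4 and (3.2) yield, for $m\ge2$,
$$\omega_A(\delta)\le c\,e^{-m/c}+e^{cm^2\log m}\,\delta^{1/2}.$$
Taking $m$ to be a small multiple of $\sqrt{L/\log L}$, rounded, proves (a).

Under (M+) the factor $\log m$ is absent. It is also absent if (3.1) holds globally with polynomials, since we can then use $P=Q(g_1,\dots,g_\ell)$, which has degree at most $cm$. This proves (b). For (c), take $P_0=e^m\tilde g_1$ and $J=cm$. The second term becomes $e^{cm}\delta^{1/2}$.

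The $L^1(A)$-estimate follows from Lemma 2.1. For $v=u_0-u_{\alpha,\delta}$, the source condition gives $(\chi_Iu_0,v)\le(\chi_I\mathcal S^\star w,v)$. As in [17], we obtain
$$(u_0,v)\le(w,\mathcal Sv)_Y+(\chi_A(u_0-\mathcal S^\star w),v)\le c\,(\epsilon+\omega_A(\epsilon)).$$
Inserting this into (2.2) finishes the proof. □

In the mixed case, the choice $\alpha=\delta$ therefore gives an $L^2$-rate of the form $e^{-\varphi(L)/c}$ without any knowledge of $A$ or $u_0$.

## 4. The exact rate at junctions

**Definition 4.1.** *Let $n\ge2$ and $k\in\mathbb N$. A point $v\in\Omega$ is a* junction of order $k$ *if $u_0$ is bang-bang near $v$ and there are analytic coordinates $(s,t,x')\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, centered at $v$, with the following property. The function $\sigma$ changes sign across one half of $\{t=0\}$ and across one half of $\{t=s^k\}$, and it is locally constant elsewhere. Here a half is the part where $s\ge0$ or the part where $s\le0$.*

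In the plane, this means that two regular analytic arcs with intersection multiplicity $k$ end at $v$. Corners of polygons and edges of polyhedra have order one. A segment joined tangentially to a circular arc has order two.

Throughout this section we write
$$E=\operatorname{diag}(\sqrt k,\,1/\sqrt k),\qquad\mathbf 1=(1,1).$$
Note that $\det E=1$ and $\mathbf 1\cdot E\mathbf 1=\kappa_k$. We will also use the identity
$$\det D^2[\beta(a_1a_2)]=-\big(p\,\beta'(p)^2\big)'\Big|_{p=a_1a_2}\qquad\text{for }\beta\in C^2.\tag{4.1}$$

### 4.1. A theta function

For $\zeta\in(\mathbb R\setminus\{0\})^2$, let $\tau(\zeta)=-1$ if both coordinates are negative, and $\tau(\zeta)=1$ otherwise. If $\operatorname{sign}\zeta_i=(-1)^{e_i}$, then
$$\tau(\zeta)\,(-1)^{j_1j_2}\operatorname{sign}(\zeta^j)=(-1)^{(j_1+e_2)(j_2+e_1)}\qquad\text{for }j\in\mathbb Z^2.\tag{4.2}$$
For a symmetric positive definite $2\times2$ matrix $M$, define the $2\mathbb Z^2$-periodic function
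$$\Theta_M(\xi)=\sum_{j\in\mathbb Z^2}(-1)^{j_1j_2}\exp\big(-\tfrac12(j-\xi)^\top M(j-\xi)\big).$$

**Lemma 4.2.** *If $\det M=\pi^2$, then $\Theta_M\ge0$ and $\Theta_M(\mathbf 1)=0$. If $\det M<\pi^2$, then $\Theta_M>0$ on $\mathbb R^2$.*

*Proof.* Let $\det M=\pi^2$, and write $\zeta^\top M\zeta=a(\zeta_2+b\zeta_1)^2+\pi^2\zeta_1^2/a$. Poisson summation in $j_2$ gives
$$\Theta_M(\xi)=\sqrt{\frac{2\pi}a}\sum_{j_1\equiv l\ (\mathrm{mod}\ 2)}\exp\Big(-\frac{\pi^2}{2a}\big((j_1-\xi_1)^2+l^2\big)+\mathrm i\pi l\big(\xi_2-b(j_1-\xi_1)\big)\Big).$$
Substitute $j_1-\xi_1=p+q$ and $l=p-q$ with $p,q\in\mathbb Z-\xi_1/2$. The sum factorizes:
$$\Theta_M(\xi)=\sqrt{\frac{2\pi}a}\;\Big|\sum_{p\in\mathbb Z-\xi_1/2}\exp\big(-(\pi^2/a+\mathrm i\pi b)p^2+\mathrm i\pi\xi_2p\big)\Big|^2.$$
This function is nonnegative and not identically zero. At $\xi=\mathbf 1$ the terms for $p$ and $-p$ cancel.

If $\det M<\pi^2$, choose $\lambda>1$ with $\det(\lambda M)=\pi^2$. Then $\Theta_M$ is a positive multiple of the convolution of $\Theta_{\lambda M}$ with a Gaussian of covariance $(1-1/\lambda)M^{-1}$. Hence it is positive. □

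By (4.2), a Laurent series with Gaussian coefficients can thus have the sign pattern $\tau$ if $\det M<\pi^2$. The next lemma shows that this threshold is exact.

**Lemma 4.3.** *Let $f(\zeta)=\sum_{j\in\mathbb Z^2}f_j\zeta^j$ have real coefficients with $|f_j|\le c\exp(-\frac12j^\top Mj)$, where $M$ is positive definite and $\det M>\pi^2$. If $\tau f\ge0$ on $(\mathbb R\setminus\{0\})^2$, then all $f_j$ vanish.*

*Proof.* Let $B=\lambda M$ with $0<\lambda<1$ and $\det B=\pi^2$, and fix $b\in\mathbb R^2$. For $l\in\mathbb Z^2$, let $\zeta_{(l)}$ be the point whose coordinates have moduli $\exp((b+Bl)_i)$ and signs $(-1)^{l_2+1}$ and $(-1)^{l_1+1}$. By (4.2) and Lemma 4.2, every $j\in\mathbb Z^2$ satisfies
$$\sum_le^{-\frac12l^\top Bl}\,\tau(\zeta_{(l)})\,\zeta_{(l)}^j=(-1)^{j_1j_2}e^{b\cdot j+\frac12j^\top Bj}\,\Theta_B(\mathbf 1)=0 .$$
Multiply by $f_j$ and sum over $j$. Since $\lambda<1$, the double series converges absolutely, and we obtain
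$$\sum_le^{-\frac12l^\top Bl}(\tau f)(\zeta_{(l)})=0.$$
All terms are nonnegative, so $f(\zeta_{(0)})=f(-e^{b_1},-e^{b_2})=0$. As $b$ was arbitrary and $f$ is holomorphic on $(\mathbb C\setminus\{0\})^2$, the claim follows. □

### 4.2. The lower bound

Consider the planar model of Definition 4.1. Put $X_1=t$ and $X_2=s^k-t$, so that $s^k=X_1+X_2$, and let $U=\{|X_1|,|X_2|<1\}$. For $j\in\mathbb N_0^2$ define
$$\Pi_j=X_1^{j_1}X_2^{q}\,s^r,\qquad\text{where }j_2=kq+r,\quad0\le r<k.\tag{4.3}$$

**Proposition 4.4.** *Let $0<\lambda<1/2$. For all large $T$, every series $\phi=\sum_jc_j\Pi_j$ with real coefficients $|c_j|\le e^{\lambda T^2}$ satisfies*
$$\int_U(1-\sigma\phi)_+\,ds\,dt\ge e^{-\kappa_kT}.$$

*Proof.* Suppose that the inequality fails for functions $\phi=\phi_T$ along a sequence $T\to\infty$. We pass to subsequences without comment. Fix $\rho\in(0,1)$ with $\lambda<\rho^2/2$.

*Step 1: a convex limit.* For $a\in(0,\infty)^2$ put
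$$h_T(a)=T^{-2}\max_j\big(\log|c_j|-T\,j\cdot Ea\big).$$
These functions are convex, nonincreasing in each variable, and bounded above by $\lambda$.

The set where $|X_1|,|X_2|\le\frac12e^{-\sqrt k\rho T}$ has measure at least $e^{-\rho\kappa_kT}/c$. For large $T$ it therefore contains a point with $|\phi|\ge1/2$. At this point $|\Pi_j|\le2^{-j_1-q}e^{-\rho Tj\cdot E\mathbf 1}$, which gives $1/2\le4k\exp(T^2h_T(\rho\mathbf 1))$. By convexity, the $h_T$ are locally uniformly bounded. They converge locally uniformly to a convex function $h$ with
$$h\le\lambda\ \text{ on }(0,\infty)^2,\qquad h\ge0\ \text{ on }(0,\rho]^2.$$

*Step 2: a comparison function.* For $\rho_1\in(0,\rho)$, $\vartheta\in(0,1)$ and $\epsilon>0$, let
$$\beta(p)=\int_p^\infty\frac{\varphi(q)}{\sqrt q}\,dq,\qquad\varphi(q)=\frac\vartheta\pi\,\frac{(\rho_1^2-q)_+^2}{\big((\rho_1^2-q)_++\epsilon\big)^{3/2}} .$$
Then $B(a)=\beta(a_1a_2)$ is nonnegative and $C^2$ on $(0,\infty)^2$, and it vanishes for $a_1a_2\ge\rho_1^2$. The derivative of $x^4/(x+\epsilon)^3$ lies in $[0,1]$ for $x\ge0$. Hence (4.1) gives
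$$\det D^2B=-(\varphi^2)'<\pi^{-2}.$$
As $(\rho_1,\vartheta,\epsilon)\to(\rho,1,0)$,
$$\beta(0)\to\frac1\pi\int_0^{\rho^2}\sqrt{\frac{\rho^2-q}q}\,dq=\frac{\rho^2}2.$$
We fix the parameters so that $\beta(0)>\lambda$.

Let $\Lambda(a)=a_1+a_2+\min(a_1,a_2)$. We claim that, for some $\eta\ge0$, the function $h-B-\eta\Lambda$ attains its maximum at a point $a^*$ with $a_1^*\ne a_2^*$ and
$$a^*\in(0,\rho)^2\quad\text{or}\quad h(a^*)>0.\tag{4.4}$$
If $h\le B$ everywhere, take $\eta=0$ and any $a^*\in(\rho_1,\rho)^2$ off the diagonal. Otherwise, choose $\eta>0$ so small that the supremum is positive. Since $h\le\lambda<\beta(0)$, the set where the function is positive is relatively compact in $(0,\infty)^2$. So the maximum is attained at some $a^*$, and $h(a^*)>0$. For small $d$, convexity of $h$ implies
$$(B+\eta\Lambda)(a^*+d)+(B+\eta\Lambda)(a^*-d)-2(B+\eta\Lambda)(a^*)\ge0.\tag{4.5}$$
This excludes the diagonal, where $\Lambda$ has a concave kink, and proves the claim.

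Exchanging the roles of $X_1$ and $X_2$ in (4.3) changes $h_T$, apart from the order of its arguments, by $O(1/T)$ on compact sets. We may therefore assume $a_1^*>a_2^*$. Inequality (4.5) holds in both cases and shows that $D^2B(a^*)$ is positive semidefinite. Adding a small multiple of the identity, we obtain a positive definite matrix $H>D^2B(a^*)$ with $\det H<\pi^{-2}$.

*Step 3: rescaling the coefficients.* There is a quadratic polynomial $\mathcal Q$ with Hessian $H$ such that $h-\mathcal Q$ has a strict local maximum at $a^*$. Hence there are $a^T\to a^*$ and $r_0>0$ such that $a^T$ maximizes $h_T-\mathcal Q$ on the closed ball of radius $r_0$ about $a^T$. Let $j^T$ attain the maximum defining $h_T(a^T)$. Then $-Ej^T/T=\nabla\mathcal Q(a^T)$, and in particular $|j^T|\le cT$. Define
$$f_j^T=\frac{c_{j^T+j}}{|c_{j^T}|}\,e^{-Tj\cdot Ea^T},\qquad j\in\mathbb Z^2,$$
where coefficients with a negative index are zero. Comparing $h_T-\mathcal Q$ at $a^T$ and at $a^T+b/T$ yields
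$$\log|f_j^T|\le j\cdot Eb+\tfrac12b^\top Hb\qquad\text{for }|b|\le r_0T.$$
Thus, for each $R$, we have $|f^T_j|\le c_Re^{-R|j|}$ for large $T$. The coefficients converge to limits $f_j$ with
$$|f_0|=1,\qquad|f_j|\le\exp\big(-\tfrac12j^\top EH^{-1}Ej\big),\qquad\det(EH^{-1}E)>\pi^2.$$
Let $f(\zeta)=\sum_jf_j\zeta^j$.

*Step 4: a set with the wrong sign.* To $\zeta$ in a compact subset of $(\mathbb R\setminus\{0\})^2$ we associate the point $(s,t)\in U$ given by
$$t=e^{-\sqrt k\,Ta_1^T}\zeta_1,\qquad\tilde s=e^{-Ta_2^T/\sqrt k}\zeta_2,\qquad s=\tilde s\,(1+t/\tilde s^k)^{1/k}.$$
Since $a_1^*>a_2^*$, we have $t/\tilde s^k\to0$. Moreover, $X_2=\tilde s^k$ and $\Pi_j=t^{j_1}\tilde s^{j_2}(s/\tilde s)^r$. Consequently, uniformly in $\zeta$,
$$\phi(s,t)=e^{T^2h_T(a^T)}\,\zeta^{j^T}\big(f(\zeta)+o(1)\big).$$
At these points $\sigma$ depends only on the signs of $\zeta_1,\zeta_2$, and it changes with $\zeta_1$ for exactly one sign of $\zeta_2$. Hence $\sigma=\pm\tau(\zeta)\operatorname{sign}(\zeta^e)$ for some $e\in\{0,1\}^2$. We may assume that $j^T+e$ is congruent modulo $2$ to a fixed $\bar\jmath$.

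The nonzero series $\pm\zeta^{\bar\jmath}f$ satisfies the coefficient bound of Lemma 4.3 with a slightly smaller matrix. So there is a closed disc in $(\mathbb R\setminus\{0\})^2$ on which, for large $T$,
$$\sigma\phi\le-\exp\big(T^2h_T(a^T)-cT\big).$$
The corresponding points $(s,t)$ form a set of measure at least $e^{-T\mathbf 1\cdot Ea^T}/c$. In the first case of (4.4), the integral of $(1-\sigma\phi)_+$ is thus at least $e^{-\rho\kappa_kT}/c$. In the second case it tends to infinity. Both contradict the choice of $\phi_T$. □

**Theorem 4.5.** *Let $n\ge2$, let (H) hold, and let $A$ contain a neighborhood of a junction of order $k$. Then*
$$\omega_A(\delta)\ge\exp\Big(-(\kappa_k+o(1))\sqrt{2\log(1/\delta)}\Big)\qquad\text{as }\delta\to0.$$

*Proof.* We apply Lemma 2.2 on a coordinate neighborhood of the junction. It suffices to consider $\|w\|_Y\le1/\delta$. After a fixed dilation $(s,t)\mapsto(\epsilon s,\epsilon^kt)$, and for each small $x'$, the function $\mathcal S^\star w$ is holomorphic and bounded by $c/\delta$ for $|s|,|t|<3$. Sorting the powers of $s$ modulo $k$, we write it as
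$$\sum_{r=0}^{k-1}s^r\phi_r(s^k,t)=\sum_{r=0}^{k-1}s^r\phi_r(X_1+X_2,X_1).$$
By Cauchy's estimates, this equals $\sum_jc_j\Pi_j$ with $|c_j|\le c/\delta$. Apply Proposition 4.4 with $\lambda T^2=\log(c/\delta)$ and integrate over $x'$. This gives $\omega_A(\delta)\ge e^{-\kappa_kT}/c$ for small $\delta$. Since $\lambda<1/2$ was arbitrary, the claim follows. □

### 4.3. The upper bound

**Assumption 4.6.** *Let $n=2$, and let $u_0$ be bang-bang on $\Omega$. There are a finite nonempty set $\mathcal J$ of junctions and a finite set $\mathcal G$ of nonzero polynomials with the following properties.*

1. *Near each $v\in\mathcal J$, the two curves of Definition 4.1 are the zero sets of polynomials $g_1,g_2$ whose gradients do not vanish at $v$.*
2. *Near each point of $\bar\Omega\setminus\mathcal J$, we have $\sigma=\pm\operatorname{sign}g$ a.e. in $\Omega$ for some $g\in\mathcal G$, which may be constant.*

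This covers switching sets made of finitely many disjoint Jordan curves in $\Omega$, each composed of finitely many closed arcs of algebraic curves without singular points on these arcs, provided at least one junction occurs.

The construction is based on the function
$$\Phi(\xi)=2\int_0^{\min(1,\sqrt{\xi_1\xi_2})}\sqrt{1-r^2}\,dr,\qquad\xi\in[0,\infty)^2 .$$
It is symmetric, concave and nondecreasing in each variable. It vanishes on the axes and equals $\pi/2$ for $\xi_1\xi_2\ge1$. On $G=\{\xi:0<\xi_1\xi_2<1\}$ it is smooth, and $\det D^2\Phi=1$ by (4.1). We claim that
$$\Phi(\xi)+\Phi(a)\le\tfrac\pi2+a\cdot\xi,\quad\text{with equality if }a\in G\text{ and }\xi=\nabla\Phi(a).\tag{4.6}$$
For $a\in G$ and $q=a_1a_2$ we have
$$\Phi(a)=\arcsin\sqrt q+\sqrt{q(1-q)},\qquad\xi^*:=\nabla\Phi(a)=\sqrt{(1-q)/q}\;(a_2,a_1).$$
Thus $\xi_1^*\xi_2^*=1-q$ and $\nabla\Phi(\xi^*)=a$. This gives equality at $\xi^*$, and the inequality follows by concavity. If $a_1a_2\ge1$, use $\Phi(\xi)\le2\sqrt{\xi_1\xi_2}\le a\cdot\xi$. If $a_1a_2=0$, the claim is obvious.

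Fix $\gamma>1/\pi$ and $\eta,\mu>0$ with $\mu+\Phi(\eta\mathbf 1)<\pi/2$. Put
$$D(a)=\Phi(a+\eta\mathbf 1)-\Phi(\eta\mathbf 1),\qquad a\in[0,\infty)^2.$$
This function is nonnegative and globally Lipschitz, and $D(0)=0$. If $D(a)\le\mu$, then $a+\eta\mathbf 1$ lies in a fixed compact subset of $G$.

Let $v\in\mathcal J$ have order $k$. A common factor of $g_1,g_2$ cannot vanish at $v$, so we may take them coprime. From now on $s$ denotes the linearization at $v$ of the coordinate $s$. Then $(s,g_1)$ and $(s,g_2)$ are both local coordinates, and $g_2$ vanishes to order $k$ along $\{g_1=0\}$. After multiplying $s,g_1,g_2$ by constants, we have $|s|,|g_i|\le1$ on $\Omega$ and
$$s^k=\lambda_1g_1+\lambda_2g_2\ \text{ near }v,\qquad\lambda_i\text{ analytic},\quad\lambda_i(v)=1.\tag{4.7}$$
For $T>0$ and almost every $x\in\Omega$, define $a=a_v(x)$, $d_v(x)$ and $d'_v(x)$ by
$$|g_i(x)|=e^{-\sqrt k\,Ta_i},\qquad d_v=D(a),\qquad d'_v=D(a_1,0)+D(0,a_2).$$

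**Lemma 4.7.** *There is a neighborhood $V$ of $v$, independent of $T$, with the following property. For large $T$ there are polynomials $R_v,W_v$ of degree at most $cT$ such that, a.e. on $\Omega$,*
$$\begin{aligned}|R_v|&\le e^{-\gamma T^2d_v+cT},&\qquad\sigma R_v&\ge e^{-\gamma T^2d_v-cT}\quad\text{on }V\cap\{d_v\le\mu\},\\0\le W_v&\le e^{-\gamma T^2d'_v+cT},&W_v&\ge e^{-\gamma T^2d'_v-cT}\quad\text{on }\{d'_v\le\mu\}.\end{aligned}$$

*Proof. Step 1: the coefficients.* Let $j\in\mathbb N_0^2$ range over $|j|\le c_0T$, where $c_0$ is a large constant. Put $\xi_j=Ej/(\gamma T)$ and
$$b_j=\exp\Big(\gamma T^2\big[\Phi(\xi_j)-\eta\mathbf 1\cdot\xi_j-\tfrac\pi2+\Phi(\eta\mathbf 1)\big]\Big).$$
For $a\in[0,\infty)^2$ we have $b_je^{-Tj\cdot Ea}=e^{-\gamma T^2D(a)}m_j(a)$, where
$$-\log m_j(a)=\gamma T^2\big[\tfrac\pi2+(a+\eta\mathbf 1)\cdot\xi_j-\Phi(\xi_j)-\Phi(a+\eta\mathbf 1)\big].$$
By (4.6), $m_j(a)\le1$.

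Suppose that $D(a)\le\mu$. As a function of a real vector $j$, the last right-hand side is convex and nonnegative, and it vanishes at $j^*=\gamma TE^{-1}\xi^*$, where $\xi^*=\nabla\Phi(a+\eta\mathbf 1)$. Its Hessian at $j^*$ is $M=-\gamma^{-1}E\,D^2\Phi(\xi^*)E$. These matrices lie in a compact set of positive definite matrices, and
$$\det M=\gamma^{-2}<\pi^2.$$
A ball $|j-j^*|\le T/c$ lies in the index range, and the third derivatives are $O(1/T)$ there. By convexity, $m_j(a)\le c\,e^{-|j-j^*|/c}$ for all $j$. It follows that
$$m_j(a)-\exp\big(-\tfrac12(j-j^*)^\top M(j-j^*)\big)\to0\quad\text{in }\ell^1(\mathbb Z^2),$$
uniformly in $a$, where $m_j=0$ outside the index range. By (4.2) and Lemma 4.2, we obtain for large $T$
$$\sum_jm_j\le c,\qquad\sum_{j\in\mathcal C}m_j\ge\frac1c,\qquad\tau(\zeta)\sum_j(-1)^{j_1j_2}\operatorname{sign}(\zeta^j)\,m_j\ge\frac1c\tag{4.8}$$
for every residue class $\mathcal C$ modulo $2k\mathbb Z^2$ and every $\zeta$.

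Let $w(t)=\sum_{j_1\text{ even}}b_jt^{j_1}$. Then $w(g_i)=e^{-\gamma T^2D(a_i,0)}\sum_{j_1\text{ even}}m_j(a_i,0)$. So $W_v=w(g_1)w(g_2)$ has the required properties.

*Step 2: four sectors.* Define $\Pi_j$ by (4.3) with $g_1,g_2$ in place of $X_1,X_2$. With $\mathcal E=e^{-\gamma T^2d_v}$ and $\varrho=|s|/|g_2|^{1/k}$ we have
$$b_j|\Pi_j|=\mathcal E\,m_j(a)\,\varrho^{\,r}.\tag{4.9}$$
We cover the possible values of $g=(g_1,g_2)\neq0$ by the sectors
$$H_1=\{|g_1|<\epsilon|g_2|\},\quad H_2=\{|g_2|<\epsilon|g_1|\},\quad H_3=\{g_1g_2>0\},\quad H_4=\{g_1g_2<0\}.$$
For small $\epsilon$ and $V$, we construct polynomials $R_1,\dots,R_4$ with
$$\sigma R_l\ge\mathcal E/c\quad\text{at points of }V\text{ where }d_v\le\mu\text{ and }g\in H_l.\tag{4.10}$$

On $H_1$, the quotient $s^k/g_2$ is close to $1$ by (4.7). Hence $\varrho$ is close to $1$, and $\Pi_j$ has the sign of $g_1^{j_1}s^{j_2}$. There $\sigma$ depends only on the signs of $g_1$ and $s$, and it changes with $g_1$ for exactly one sign of $s$. So $\sigma=\varepsilon_0\tau(\varepsilon_1g_1,\varepsilon_2s)$ with fixed signs $\varepsilon_i$. By (4.8) and (4.9),
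$$R_1=\varepsilon_0\sum_j(-1)^{j_1j_2}\varepsilon_1^{j_1}\varepsilon_2^{j_2}\,b_j\Pi_j$$
satisfies (4.10). We define $R_2$ in the same way, with $g_1$ and $g_2$ exchanged.

The sector $H_3$ corresponds to the two regions between the curves, viewed as graphs over $s$. They are distinguished by the sign of $s$, and $\varrho\ge1/2$ on them. Thus $\sigma=\pm(\operatorname{sign}s)^e$ with $e\in\{0,1\}$. We take $R_3=\pm\sum b_j\Pi_j$, summed over $j\equiv(0,e)$ modulo $2k$. For $k=1$, note that $s$ and $g_2$ have the same sign on $H_3$.

The two regions corresponding to $H_4$ are distinguished by the sign of $g_1$. Thus $\sigma=\pm(\operatorname{sign}g_1)^e$, and we define $R_4$ by summing over $j\equiv(e,0)$. In both cases (4.10) follows from the second inequality in (4.8).

*Step 3: joining the sectors.* Let $(\varphi_l)$ be a continuous, even partition of unity on the unit circle, subordinate to the $H_l$. Given $\epsilon'>0$, the Weierstrass theorem provides homogeneous polynomials $\psi_l$ of a common even degree $N_0$ with $\varphi_l\le\psi_l\le\varphi_l+\epsilon'$ on the circle. Define
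$$R_v=g_1^2\,\psi_2(g)R_2+g_2^2\sum_{l\ne2}\psi_l(g)R_l .$$
Since $g_2^2\varrho^r\le1$ on $\Omega$, (4.9) and its counterpart for $R_2$ give $|R_v|\le cT^2\mathcal E$.

On $V$ we have $\varrho^k\le c|g|/|g_2|$. Where $d_v\le\mu$, the terms $g_1^2|R_2|$ and $g_2^2|R_l|$, $l\ne2$, are therefore at most $c|g|^2\mathcal E$. On the support of $\varphi_l$, the corresponding factor $g_i^2$ is at least $|g|^2/c$. Hence (4.10) yields
$$\sigma R_v\ge(1/c-c\,\epsilon')\,|g|^{N_0+2}\,\mathcal E,$$
with $c$ independent of $\epsilon'$. Fix a small $\epsilon'$. Finally, $d_v\le\mu$ implies that $a$ is bounded, so $|g|\ge e^{-cT}$. □

It remains to join the local polynomials. We first bring them to a common size, so that cut-off functions of degree much less than $T^2$ suffice.

**Theorem 4.8.** *Let (M) and Assumption 4.6 hold, and let $k$ be the least order of a junction in $\mathcal J$. Then*
$$\omega(\delta)\le\exp\Big(-(\kappa_k+o(1))\sqrt{2\log(1/\delta)}\Big)\qquad\text{as }\delta\to0.$$

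*Proof. Step 1: parameters.* Fix $\rho,\theta\in(0,1)$, $\gamma>1/\pi$, and
$$\Phi(\rho\mathbf 1)<\mu_1<\mu_2<\mu_3<\mu<\pi/2.$$
Scale the polynomials in $\mathcal G$ so that their moduli are at most $1$ on $\Omega$. Let $\Gamma$ be the product of these and of the polynomials $g_1,g_2$ of all junctions. By (3.2) there is $\Lambda>0$ with
$$\operatorname{meas}\{x\in\Omega:|\Gamma|<e^{-\Lambda T}\}\le c\,e^{-\kappa_kT}.\tag{4.11}$$
Since $\Phi$ is continuous and vanishes on the axes, we can choose $\eta$, with $1/\eta\in\mathbb N$, so small that $\mu+\Phi(\eta\mathbf 1)<\pi/2$ and
$$\max\{D(a):a\in[0,\Lambda]^2,\ a_1a_2\le\rho^2\}+2|\mathcal J|\,D(\Lambda,0)<\mu_1.\tag{4.12}$$
Let $T$ be a large multiple of $1/\eta$. We apply Lemma 4.7 at each $v\in\mathcal J$, with the order of that junction.

*Step 2: local polynomials.* Let $Z\supset\mathcal J$ be the finite set of points of $\bar\Omega$ at which both polynomials of some junction vanish. For $x_0\in\bar\Omega\setminus\mathcal J$, let $R_{x_0}=\pm g$ be given by Assumption 4.6.2, and put $d_{x_0}=0$.

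Cover $\bar\Omega$ by finitely many discs $B_r(x_0)$, $r=r(x_0)$. We require that the closure of $B_{2r}(x_0)$ misses $Z\setminus\{x_0\}$ and lies in the neighborhood from Assumption 4.6.2 or Lemma 4.7. For each center and an integer $K$, define
$$F_{x_0}=\Gamma^{2\eta T}\prod_{x'\in Z\setminus\{x_0\}}\Big(\frac{|x-x'|}{\operatorname{diam}\Omega}\Big)^{2KT},\qquad P_{x_0}=F_{x_0}R_{x_0}\prod_{v\in\mathcal J\setminus\{x_0\}}W_v,$$
$$\Delta_{x_0}=d_{x_0}+\sum_{v\in\mathcal J\setminus\{x_0\}}d'_v+\frac{\log(1/F_{x_0})}{\gamma T^2}.$$
All summands of $\Delta_{x_0}$ are nonnegative, and $\Delta_{x_0}\le\mu$ implies $|\Gamma|\ge e^{-cT}$. Lemma 4.7 therefore gives, a.e. on $\Omega$,
$$|P_{x_0}|\le e^{-\gamma T^2\Delta_{x_0}+cT},\qquad\sigma P_{x_0}\ge e^{-\gamma T^2\Delta_{x_0}-cT}\ \text{ on }B_{2r}(x_0)\cap\{\Delta_{x_0}\le\mu\}.\tag{4.13}$$

Let $\Delta$ be the minimum of the $\Delta_{x_0}$ over all centers. We claim that, for large fixed $K$,
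$$\Delta_{x_0}\le\Delta+c/T\quad\text{on }\Omega\cap B_{2r}(x_0).\tag{4.14}$$
The Lipschitz continuity of $D$ and the Łojasiewicz inequality $\max(|g_1|,|g_2|)\ge\operatorname{dist}(x,Z)^c/c$ give
$$|d_v-d'_v|\le c\min(a_{v,1},a_{v,2})\le\frac cT\Big(1+\log\frac{\operatorname{diam}\Omega}{\operatorname{dist}(x,Z)}\Big).$$
On $B_{2r}(x_0)$, the distance factors in $F_{x_0}$ contribute $O(1/T)$ to $\Delta_{x_0}$. If $x_0\notin Z$, the last bound is $O(1/T)$ as well. If $x_0\in Z$, then $F_{x_1}$ contains the factor $|x-x_0|^{2KT}$ for every other center $x_1$. For large $K$, its contribution to $\Delta_{x_1}$ absorbs the logarithm. This proves (4.14).

*Step 3: the global polynomial.* Take $\psi_{x_0}$ from Lemma 3.3 with $J=T^{3/2}$, and put
$$P=e^{\gamma\mu_2T^2}\sum_{x_0}\psi_{x_0}P_{x_0}.$$
Its degree is $N\le cT^{3/2}$, and $|P|\le e^{\gamma(\mu_2-\Delta)T^2+cT}$. In particular, $|P|\le e^{-T^2/c}$ where $\Delta>\mu_3$.

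Now let $\Delta(x)\le\mu_3$. By (4.13) and (4.14), all terms with $x\in B_{2r}(x_0)$ have the sign $\sigma$, and $\psi_{x_0}(x)\ge1/2$ for one of them. The other terms carry a factor of at most $e^{-T^{3/2}}$. For large $T$ we conclude that
$$\sigma P\ge e^{\gamma(\mu_2-\Delta)T^2-cT}\quad\text{on }\{\Delta\le\mu_3\}.$$
Thus $\sigma P\ge-e^{-T^2/c}$ on $\Omega$, and $\sigma P\ge1$ on $\{\Delta\le\mu_1\}$.

*Step 4: the exceptional set.* Where $|\Gamma|\ge e^{-\Lambda T}$, all $a_{v,i}$ are at most $\Lambda$, and the factor $\Gamma^{2\eta T}$ contributes at most $2\eta\Lambda/\gamma$ to $\Delta$. In Step 1 we take $\eta$ so small that (4.12) remains true when this amount is added on the left. Then, for large $T$ and outside the set in (4.11), $\Delta>\mu_1$ is possible only at points of some $B_r(v)$, $v\in\mathcal J$, with $a_{v,1}a_{v,2}>\rho^2$.

Let $v$ have order $k'\ge k$, and consider such a point with, say, $a_1\ge a_2$. Then $|s|^{k'}\le c|g_2|$ by (4.7), and
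$$\sqrt{k'}\,a_1+\frac{a_2}{\sqrt{k'}}\ge\kappa_{k'}\frac{a_1+a_2}2\ge\kappa_k\,\rho .$$
Hence $|s\,g_1|\le c\,e^{-\rho\kappa_kT}$. Since $(s,g_1)$ are local coordinates, these points have measure at most $cTe^{-\rho\kappa_kT}$.

We now apply Lemma 2.4. As $N\log N=o(T^2)$ and $\mu_2<\pi/2$, we obtain for large $T$
$$\omega(\delta)\le cTe^{-\rho\kappa_kT}+e^{\gamma\pi T^2/2}\,\delta^\theta .$$
Choose the largest admissible $T$ with $\gamma\pi T^2\le2\theta^2\log(1/\delta)$. The second term is then at most $\delta^{\theta-\theta^2}$. Since $\rho$, $\theta$ and $\gamma\pi$ can be taken arbitrarily close to $1$, the theorem follows. □

## 5. Parameter choice rules

In this section, (M) holds, $u_0$ is bang-bang on $\Omega$, and $z=\mathcal Su_0$. We compare parameter choice rules with
$$e(\delta):=\sup_{\|z_\delta-z\|_Y\le\delta}\ \inf_{\alpha\ge0}\ \|u_{\alpha,\delta}-u_0\|_{L^1},$$
the worst-case error when $\alpha$ is chosen with full knowledge of $u_0$.

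Let $p=\mathcal S^\star(z_\delta-\mathcal Su_{\alpha,\delta})$. We call a rule *admissible* if, for a fixed $C$, it always returns an $\alpha\ge0$ that satisfies one of the conditions
$$\alpha\le C\delta^2,\qquad\|\mathcal Su_{\alpha,\delta}-z_\delta\|_Y\le C\delta,\qquad\max_{u\in U_{ad}}(p,u-u_{\alpha,\delta})\le C\delta^2.$$
The second is the criterion of Morozov's principle, and the third is that of the discrepancy principle introduced in [17]. Each of them implies
$$\|\mathcal S(u_{\alpha,\delta}-u_0)\|_Y\le c\,\delta.\tag{5.1}$$
For the first this is Lemma 2.1, and for the second it is the triangle inequality. For the third, note that $v=u_0-u_{\alpha,\delta}$ satisfies $\|\mathcal Sv\|_Y^2\le(p,v)+\delta\|\mathcal Sv\|_Y$.

**Lemma 5.1.** *For every $\epsilon>0$ there is $\tilde u\in U_{ad}$ with*
$$\|\mathcal S(\tilde u-u_0)\|_Y\le\epsilon,\qquad\|u_0\|_{L^2}^2-\|\tilde u\|_{L^2}^2\ge\omega(\epsilon)/c-c\sqrt\epsilon .$$

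*Proof.* Choose $v\ge0$ with $u_0-\sigma v\in U_{ad}$, $\|\mathcal S(\sigma v)\|_Y\le\epsilon$ and $\int v\ge\omega(\epsilon)/2$. Condition (M) with $P=1$ gives $|\int\sigma v|\le c\sqrt\epsilon$. Since $\sigma u_0\ge\underline b\,(1+\sigma)/2$, the function $\tilde u=u_0-t\sigma v$ with $t\in(0,1]$ satisfies
$$\|u_0\|_{L^2}^2-\|\tilde u\|_{L^2}^2=2t\int\sigma u_0v-t^2\int v^2\ge\big(t\,\underline b-t^2\|u_b-u_a\|_{L^\infty}\big)\int v-c\sqrt\epsilon .$$
Take $t=\underline b/(2\|u_b-u_a\|_{L^\infty})$. □

**Lemma 5.2.** *Every admissible rule satisfies $\|u_{\alpha,\delta}-u_0\|_{L^1}\le c\,\omega(\delta)$, and*
$$\omega(\delta)/c-c\sqrt\delta\le e(\delta)\le c\,\omega(\delta).$$
*Moreover, for all $\alpha,\epsilon>0$,*
$$c\,\|u_{\alpha,0}-u_0\|_{L^1}\ge\omega(\epsilon)/c-c\sqrt\epsilon-\epsilon^2/\alpha.\tag{5.2}$$

*Proof.* Convexity of $U_{ad}$ gives $\omega(t\delta)\le t\,\omega(\delta)$ for $t\ge1$. So the upper bounds follow from (5.1).

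For the lower bounds we use Lemma 5.1 together with
$$\|u_0\|_{L^2}^2-\|u\|_{L^2}^2\le c\,\|u-u_0\|_{L^1}\qquad\text{for }u\in U_{ad}.$$
First take $\epsilon=\delta$ and $z_\delta=\mathcal S\tilde u$. Then $\|u_{\alpha,\delta}\|_{L^2}\le\|\tilde u\|_{L^2}$ for all $\alpha\ge0$, by optimality if $\alpha>0$ and by injectivity if $\alpha=0$. This proves the lower bound for $e(\delta)$. For exact data, optimality gives $\|u_{\alpha,0}\|_{L^2}^2\le\|\tilde u\|_{L^2}^2+\epsilon^2/\alpha$, which proves (5.2). □

We can now state the main result.

**Theorem 5.3.** *Let (M), (H) and Assumption 4.6 hold, let $z=\mathcal Su_0$, and let $k$ be the least order of a junction in $\mathcal J$. Then*
$$\lim_{\alpha\to0}\frac{-\log\|u_{\alpha,0}-u_0\|_{L^1}}{\sqrt{\log(1/\alpha)}}=\lim_{\delta\to0}\frac{-\log e(\delta)}{\sqrt{2\log(1/\delta)}}=\sqrt k+\frac1{\sqrt k}.$$
*The second limit is unchanged if $e(\delta)$ is replaced by $\omega(\delta)$ or by the worst-case $L^1$-error of any admissible rule.*

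*Proof.* Theorems 4.5 and 4.8 give the limit for $\omega$. In particular, every positive power of $\delta$ is $o(\omega(\delta))$. The claims on noisy data now follow from Lemma 5.2.

For exact data, Lemma 2.1 gives $\|u_{\alpha,0}-u_0\|_{L^1}\le\omega(c\sqrt\alpha)$. Conversely, (5.2) with $\epsilon=\alpha^{1/2+\eta}$ gives $\|u_{\alpha,0}-u_0\|_{L^1}\ge\omega(\alpha^{1/2+\eta})/c$ for small $\alpha$. Since $\eta>0$ is arbitrary, the first limit follows. □

**Example 5.4.** Let $\mathcal S$ be the heat semigroup on $\mathbb R^2$ at any positive time, let $u_a=0$ and $u_b=1$, and let $u_0$ be the characteristic function of a set compactly contained in $\Omega$. For a polygon or a half disc,
$$e(\delta)=\exp\big(-(2\sqrt2+o(1))\sqrt{\log(1/\delta)}\big).$$
For a rectangle whose corners are rounded by circular arcs, $2\sqrt2$ is replaced by $3$.

**Corollary 5.5.** *Let $n\ge2$ and $z=\mathcal Su_0$. Suppose that (H) and the hypotheses of Theorem 3.4(b) hold with $A=\Omega$, and that there is at least one junction. Then, for small $\delta$,*
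$$\exp\big(-c\sqrt{\log(1/\delta)}\big)\le e(\delta)\le\exp\big(-\sqrt{\log(1/\delta)}/c\big).$$

*Proof.* Combine Theorems 3.4 and 4.5 with Lemma 5.2. □

This applies to polytopes in every dimension $n\ge2$ and, for the Poisson kernel, to all piecewise analytic interfaces with a junction. It remains open whether the lower bound of Theorem 4.5 also gives the exact constant for non-algebraic arcs, and whether the vertices of a polyhedron change the constant given by its edges.
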